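\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ls}{L^{\star}_D}
\newcommand{\ns}{n^{\star}}
\newcommand{\Ph}{\widehat P}
\newcommand{\nn}{n_{\mathrm{noise}}}
\newcommand{\ngap}{n_{\mathrm{gap}}}

\title{Exact Thresholds and Optimal Budgets for Weighted\\ Data Selection in Reduced-Rank Regression}
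\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weighted examples are needed to retrain a linear
representation together with its output head. The model is reduced-rank
regression: square loss over matrices $W\in\R^{m\times d}$ of rank at most $k$.
Put $p=\min\{d,m\}$. Without the rank constraint, Zhang showed that the budget
for exact recovery is $(m+1)d$. We prove that for every $1\le k<p$ the budget
for recovering a unique optimal model is exactly
$md+\max\{d,\binom{p+1}2-1\}$. For $k\le p/2$ we also determine, up to
universal constants and at every accuracy $0<\eps\le1$, the budget for loss
ratio $1+\eps$:
\[
 \min\Bigl\{dm,\ \frac d\eps,\ d\sqrt{\frac k\eps}+\frac k\eps\Bigr\}
 +\min\Bigl\{p^2,\ \frac k{\eps^2},\ \frac{k\sqrt p}\eps\Bigr\}.
\]
Thus a bottleneck can make selection polynomially cheaper or polynomially more
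expensive. For $d=m$ it can lower the unconstrained rate $d/\eps$ to
$d/\sqrt\eps$ or raise it to $d/\eps^2$. The approximate selections are
constructed deterministically. The lower bounds allow arbitrary weights chosen
with knowledge of all labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

A curated dataset is usually meant to train a representation, and not only a
head on top of a fixed one.

\citet{HMSYlong,HMSYnote} asked how small a weighted training set can be if a
fixed learner trained on it must do well on the full dataset.
\citet{ZhangVector} found the exact threshold $(m+1)d$ for a linear head with
$d$ features and $m$ outputs. That problem is convex. A selection only has to
cancel one gradient and span the features, so the threshold is close to the
number of parameters.

The simplest model that also learns its features is $x\mapsto UVx$. Here
$V\in\R^{k\times d}$ is a representation shared by all outputs and
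$U\in\R^{m\times k}$ is the head. This is reduced-rank regression
\citep{Izenman}. It describes the global minimizers of every linear network
whose narrowest layer has width $k$, and it is a standard model of
representation learning \citep{BaldiHornik,Du}. It is not convex, and a
vanishing gradient no longer identifies the trained model. We ask:
\begin{quote}\itshape
How many weighted examples reproduce the loss of the best rank-$k$ predictor,
exactly or within a factor $1+\eps$?
\end{quote}

A dataset $D$ consists of points $(x_i,y_i)\in\R^d\times\R^m$, $i\in[N]$. A
\emph{selection} is a nonzero $c\in\R^N_{\ge0}$, and its \emph{size} is the
number of its nonzero entries. Put $F_c(W)=\sum_ic_i\nm{Wx_i-y_i}^2$ and
$L_D=F_{\ones}$. All minimization is over $\rank W\le k$, and $\Ls=\min L_D$. A
selection is \emph{$\eps$-good} if every minimizer $W$ of $F_c$ has
$L_D(W)\le(1+\eps)\Ls$. Let $\ns_\eps(d,m,k)$ be the least $n$ such that every
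dataset has an $\eps$-good selection of size at most $n$. The \emph{exact
threshold} $\ns(d,m,k)$ is the least $n$ such that every dataset with a unique
minimizer has a $0$-good selection of size at most $n$. Throughout,
$p=\min\{d,m\}$, $T=k/\eps$, and
\begin{equation}\label{eq:terms}
 \nn=\min\{dm,\ d/\eps,\ d\sqrt T+T\},\qquad
 \ngap=\min\{p^2,\ k/\eps^2,\ T\sqrt p\}.
\end{equation}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Optimal budget at every accuracy} (Theorem~\ref{thm:main}):
 $\ns_\eps(d,m,k)\asymp\nn+\ngap$ for all $1\le k\le p/2$ and $0<\eps\le1$.
 The same order holds for the learner that breaks ties by minimum Frobenius
 norm.
\item \textbf{Exact threshold} (Theorem~\ref{thm:threshold}):
 $\ns(d,m,k)=md+\max\{d,\binom{p+1}2-1\}$ for all $1\le k<p$. The value does
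 not depend on $k$.
\item \textbf{A selection algorithm} (Theorem~\ref{thm:upper}): an $\eps$-good
 selection of size $O(\nn+\ngap)$ can be found deterministically with
 polynomially many arithmetic operations and eigendecompositions.
\item \textbf{A byproduct} (Remark~\ref{rem:worst}): for $d=m$, rank
 $\lfloor d/2\rfloor$ is, up to constants, the hardest of all constraints on a
 linear predictor, at every accuracy.
\end{itemize}
Table~\ref{tab:square} shows the square case. A rank-one model with $2d-1$
parameters can need about $\frac32d^2$ examples for exact recovery, which is
more than the unconstrained model needs.

\begin{table}[ht]
\caption{Budgets for $d=m\ge2$. The first row is for comparison; see
\citet{ZhangVector} and Remark~\ref{rem:worst}.}\label{tab:square}
\begin{center}
\begin{tabular}{lll}
\bf model & \bf exact threshold & \bf order of the budget for ratio $1+\eps$\\ \hline\\[-8pt]
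no constraint & $d^2+d$ & $\min\{d^2,\ d/\eps\}$\\
rank $\lfloor d/2\rfloor$ & $(3d^2+d)/2-1$ & $\min\{d^2,\ d/\eps^2\}$\\
rank $1$ & $(3d^2+d)/2-1$ & $\min\{d^2,\ d/\sqrt\eps+\sqrt d/\eps\}$
\end{tabular}
\end{center}
\end{table}

\paragraph{Techniques.} The trained model keeps the top $k$ eigenvectors of the
covariance of the fitted labels. The main obstacle to a lower bound is that a
selector need not approximate this covariance. It can bias the weights to
enlarge the spectral gap, and it can give noisy examples negligible weight. We
defeat both moves with a \emph{locking lemma} (Lemma~\ref{lem:lock}). On our
instances, any selection that roughly recovers the top eigenspace must keep
many other directions near the top of the spectrum, and must keep substantial
weight on the noisy examples. The upper bounds match a few large moments
exactly and control the others in operator norm (Lemma~\ref{lem:sparse}).

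\subsection{Related and concurrent work}

\emph{Data selection.} The framework is due to \citet{HMSYlong,HMSYnote}. Exact
values for unconstrained regression appear in \citet{ZhangScalar,ZhangVector}
and \citet{LiuWang}. We use the fixed-basis compression lemma and the simplex
labels of \citet{ZhangVector}.

\emph{Coresets.} \citet{ChenPrice} obtain $O(d/\eps)$ weighted examples for
unconstrained least squares. For multiple responses under arbitrary
constraints, \citet{BDM} obtain $O(dm/\eps^2)$. The dependence on $m$ can be
removed, even for $\ell_p$ losses \citep{CW,WY}. Carath\'eodory summaries
preserve second moments exactly \citep{MJF}. For low-rank approximation,
$O(k/\eps^2)$ points preserve the cost of every subspace \citep{CEMMP}. Our
treatment of the term $k/\eps^2$ adapts the ridge argument of \citet{CMM}. A
lower bound for summaries that preserve the whole objective would not answer
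our question, since only the minimizers matter here. We know of no earlier
matching bounds for selection in reduced-rank regression.

\emph{Sparsification.} Lemma~\ref{lem:sparse} combines two known extensions of
\citet{BSS}: dependence on the trace in place of the dimension \citep{CNW}, and
exact linear constraints \citep{JRT,LWZ}. Its proof uses the partial colorings
of \citet{RR} and the deterministic walk of \citet{PV} and \citet{LWZ}, with a
different barrier.

\paragraph{Organization.} Sections~\ref{sec:prelim}--\ref{sec:lower} contain
the statements and sketches. Complete proofs are in
Appendices~\ref{app:prelim}--\ref{app:lower}.

\section{Fitted covariance and proof architecture}\label{sec:prelim}

For matrices, $\nm\cdot$, $\nm\cdot_F$ and $\nm\cdot_*$ are the operator,
Frobenius and nuclear norms, and $A^+$ is the pseudoinverse. For a selection
$c$ put
\[
 A_c=\sum_ic_ix_ix_i^\top,\qquad M_c=\sum_ic_iy_ix_i^\top,\qquad
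 G_c=M_cA_c^+M_c^\top .
\]
Thus $G_c$ is the covariance of the unconstrained fitted labels. A
\emph{leading projector} of $G_c$ projects orthogonally onto $k$ orthonormal
eigenvectors with the $k$ largest eigenvalues. Let $B=M_\ones A_\ones^+$ be the
unconstrained full-data solution, and put
\[
 f_i=Bx_i,\qquad r_i=y_i-f_i,\qquad R_c=\sum_ic_ir_ix_i^\top,\qquad
 \Sigma=G_\ones=\sum_if_if_i^\top .
\]
Then $R_\ones=0$. Fix a leading projector $P$ of $\Sigma$ and let $Q=I-P$. The
following facts are classical.

\begin{lemma}[The trained model]\label{lem:basic}
\begin{enumerate}
\item[(a)] A matrix $W$ of rank at most $k$ minimizes $F_c$ if and only if
 $WA_c=\Ph M_c$ for some leading projector $\Ph$ of $G_c$.
\item[(b)] For $z\in\R^m$,
 $z^\top G_cz=\max_{\beta\in\R^d}\sum_ic_i\bigl(2\ip z{y_i}\ip\beta{x_i}-\ip\beta{x_i}^2\bigr)$.
\item[(c)] $G_c=BA_cB^\top+R_cB^\top+BR_c^\top+R_cA_c^+R_c^\top$. The first
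 three terms sum to $\sum_ic_i(y_iy_i^\top-r_ir_i^\top)$.
\item[(d)] $\Ls=\sum_i\nm{r_i}^2+\tr Q\Sigma$. If $W=\Ph W$ for an orthogonal
 projector $\Ph$, then
 \[
 L_D(W)-\Ls=\ip\Sigma{P-\Ph}+\sum_i\nm{(W-\Ph B)x_i}^2 .
 \]
\end{enumerate}
\end{lemma}

We use two facts from \citet{ZhangVector}. The first is \emph{fixed-basis
compression}. If $a_1,\dots,a_N$ sum to zero in a space of dimension $e$, and
$I\subseteq[N]$, then $\sum_ic_ia_i=0$ for some $c\ge0$ that is positive on $I$
and has at most $|I|+e$ nonzero entries. The second concerns the unit vertices
$\zeta_0,\dots,\zeta_q$ of a centered regular simplex in $\R^q$. Every convex
combination $\bar\zeta$ of at most $j$ of them has
\begin{equation}\label{eq:simplex}
 \nm{\bar\zeta}^2\ge\frac{q+1}{qj}-\frac1q>\frac1j-\frac1q .
\end{equation}

\paragraph{Proof routes.} \emph{Threshold:} Lemma~\ref{lem:balanced} and
Theorem~\ref{thm:threshold} (Appendix~\ref{app:threshold}). \emph{Upper bound
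on the budget:} Lemma~\ref{lem:sparse} and Theorem~\ref{thm:upper}
(Appendix~\ref{app:upper}). \emph{Lower bound:} Lemmas~\ref{lem:lock}
and~\ref{lem:spread} and Theorem~\ref{thm:main} (Appendix~\ref{app:lower}).

\section{The exact threshold}\label{sec:threshold}

\paragraph{Upper bound: a heavy core and a light completion.} We first preserve
$R_c=0$ and the top part of $\Sigma$, and shrink the rest of $\Sigma$ as far as
possible. This saves one point and fixes the output subspace. The remaining
feature directions are then covered with tiny weights. Each of them costs
$k+1\le m$ points, because only $k$ outputs survive the projection.

\paragraph{Lower bound: balanced systems.} For this construction let
$B=\sum_{j\le p}e_je_j^\top\in\R^{m\times d}$ and $\Pi=BB^\top$, let $P$
project onto the first $k$ coordinates, and put
\[
 Y=\frac Pk-\frac{\Pi-P}{p-k}.
\]
Let $\mathcal S$ be the space of symmetric matrices with range in $\ran B$.

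\begin{definition}[Balanced system]
Let $(x_i,r_i)\in\R^d\times\R^m$, $f_i=Bx_i$ and
$\phi_i=(r_ix_i^\top,f_if_i^\top)$. The family is \emph{balanced} if
(i)~$\ip{Yf_i}{f_i+2r_i}=0$ for every $i$; (ii)~$\sum_i\phi_i=(0,\Pi)$;
(iii)~the $\phi_i$ are linearly independent; and (iv)~the $f_if_i^\top$ span
$\mathcal S$.
\end{definition}

\begin{lemma}\label{lem:balanced}
For $1\le k<p$ there is a balanced system of at least $md+\binom{p+1}2-1$
points whose features span $\R^d$.
\end{lemma}

\begin{theorem}[Threshold]\label{thm:threshold}
For all $1\le k<p$,
\[
 \ns(d,m,k)=md+\max\Bigl\{d,\ \binom{p+1}2-1\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
For the lower bound, label a balanced system by $y_i=f_i+r_i$ and stretch the
first $k$ outputs slightly. Condition~(i) prevents a selection that fits these
outputs from raising their average eigenvalue above that of the next $p-k$. As
the stretch tends to zero, a successful selection must therefore reproduce
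$\sum_i\phi_i$ up to scale. By~(iii) it uses every point. The term $md+d$ comes
from datasets with $B=0$. The full proof is in Appendix~\ref{app:threshold}.
\end{proof}

\section{Selections of optimal size}\label{sec:upper}

Say that vectors $(v_i)_{i\in[N]}$ have \emph{type} $(\theta,\tau)$, where
$\theta,\tau>0$, if $\sum_iv_iv_i^\top\preceq\theta I$ and
$\sum_i\nm{v_i}^2\le\tau$.

\begin{lemma}[Sparsification with exact constraints]\label{lem:sparse}
Let $n\ge1$. Consider at most four families $(v_i)_{i\in[N]}$, each with its
own type $(\theta,\tau)$ satisfying $\tau\le n\theta$, and at most $8n$
homogeneous linear equations on $\R^N$. There is $c\ge0$ with $O(n)$ nonzero
entries such that $c-\ones$ satisfies the equations and, for each family,
\[
 \Bigl\lVert\sum_i(c_i-1)v_iv_i^\top\Bigr\rVert\le\frac12\sqrt{\theta\tau/n}.
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
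For $1\le k\le p$ and $0<\eps\le1$, every dataset has an $\eps$-good selection
of size $O(\nn+\ngap)$. It can be computed deterministically with polynomially
many real arithmetic operations and symmetric eigendecompositions.
\end{theorem}

\begin{proof}[Proof sketch]
With $\nn$ points we keep $A_c$ well conditioned and make the top $k$ singular
values of $R_c$ small. This controls the last term of
Lemma~\ref{lem:basic}(c). With $\ngap$ points we control the other terms, which
act at first order when $\Sigma$ has a small gap. Each entry of the two minima
in \eqref{eq:terms} corresponds to one choice of the moments matched exactly.
The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\section{Locked instances and the matching lower bound}\label{sec:lower}

We may give the points of a dataset positive \emph{base weights}, because
multiplying $(x_i,y_i)$ by $\sqrt\omega$ multiplies its loss by $\omega$. In
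this section selection weights refer to the unscaled points.

\begin{definition}[Locked instance]\label{def:lock}
Fix integers $1\le\kappa\le k$ and $b,q,w\ge1$, multiples $J_1,J_2\ge4\kappa$
of $\kappa$, and reals $\rho>0$ and $0<\eta\le\frac1{25}$. Put $g=bJ_1$ and fix
matrices $U_1,\dots,U_g\in\R^{w\times q}$.

\emph{Gadgets.} There are two classes of gadgets: $J_1$ \emph{sources} and
$J_2$ \emph{targets}. Gadget $j$ has $b_j$ \emph{groups}, where $b_j=b$ for a
source and $b_j=1$ for a target. It owns two output coordinate vectors
$u_j,v_j$, a feature coordinate vector $a_j$, and a feature coordinate vector
$e_l$ for each of its groups $l$. It contains two \emph{frame points}
\[
 x=a_j\pm\frac1{b_j}\sum_{l\text{ in }j}e_l,\qquad y=\sqrt8\,u_j\pm3v_j,
\]
with matching signs and base weight $\frac12$ each. Group $l$ consists of the
$q+1$ points
\[
 x=e_l,\qquad y=v_j+\rho\,U_l\zeta_i\qquad(0\le i\le q),
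\]
with equal base weights of total $1/b_j$. The source groups are numbered
$1,\dots,g$, and $U_l=0$ for target groups.

\emph{Noise space.} In the \emph{fresh} version, $\R^w$ consists of $w$ further
output coordinates. In the \emph{resonant} version, $b=\rho=1$, $w=J_2$, and
$\R^w$ is the span of the $v_j$ of the targets.

\emph{Padding.} Add $k-\kappa$ points of base weight $1$. Each has its own
feature coordinate, and a label of squared norm $8+8\kappa$ in its own output
coordinate. Let $P_0$ project onto these outputs.

\emph{Tilt.} Put $\pi_j=\sqrt{\kappa/(2J_\nu)}$ for a gadget in the class of
size $J_\nu$. Split each class into $\kappa$ equal parts. For each
$i\le\kappa$, sum $\pi_ju_j$ over the $i$th parts of both classes. Let $P_1$
project onto these $\kappa$ orthonormal vectors. Finally, multiply every label
by $S=(I+\eta P_1)^{1/2}$.
\end{definition}

For a selection $c$, let $t_j$ be the total weight of the frame points of
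gadget $j$, and let $s_l$ be the total weight of group $l$. Let $G$ be the
fitted covariance for the labels before the tilt, so that $G_c=SGS$. Call a
minimizer of $F_c$ \emph{canonical} if it vanishes on $\ker A_c$. Every
minimizer of least Frobenius norm is canonical.

\begin{lemma}[Locking]\label{lem:lock}
Suppose some canonical minimizer $W$ of $F_c$ has
$L_D(W)-\Ls\le\eta\kappa/32$. Then there is $\mu>0$ with the following
properties.
\begin{enumerate}
\item[(a)] The form $G-\mu I$ is not positive definite on any
 $(\kappa+1)$-dimensional subspace of $\ker P_0$.
\item[(b)] At least half of the gadgets in each class are \emph{locked}:
 $8t_j\ge(1-2\eta)\mu$, and more than half of the groups of $j$ have
 $s_l\ge t_j/(16b_j)$.
\end{enumerate}
\end{lemma}

A selector could still try to confine its sampling errors to a few directions.
Random noise matrices prevent this.

\begin{lemma}[Spread noise]\label{lem:spread}
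Let $K=3000$, and let positive integers satisfy $Kq\le w$ and
$K\kappa\le\min\{g,w\}$. There are $U_1,\dots,U_g\in\R^{w\times q}$ with
$\sum_l\nm{U_l}^2\le10g$ and the following property. For all unit vectors
$\xi_1,\dots,\xi_g$, every submatrix $\Gamma$ of $[U_1\xi_1\cdots U_g\xi_g]$
with at least $w/2$ rows and $g/8$ columns has
\[
 \sigma_{\kappa+1}(\Gamma)^2\ge\tfrac1{400}\max\{1,g/w\}.
\]
\end{lemma}

\begin{theorem}[Optimal budget]\label{thm:main}
For all $1\le k\le p/2$ and $0<\eps\le1$,
\[
 \ns_\eps(d,m,k)\asymp
 \min\Bigl\{dm,\ \frac d\eps,\ d\sqrt{\frac k\eps}+\frac k\eps\Bigr\}
 +\min\Bigl\{p^2,\ \frac k{\eps^2},\ \frac{k\sqrt p}\eps\Bigr\}.
\]
The lower bound holds even if only one canonical minimizer of $F_c$ is required
to have loss at most $(1+\eps)\Ls$.
\end{theorem}

\begin{proof}[Proof sketch]
A selection of size at most $gq/16$ leaves many heavy groups with a noise mean
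of order at least $\rho/\sqrt q$. By Lemma~\ref{lem:spread} these errors occupy
more than $\kappa$ directions. In the fresh version we make them large enough
to compete with the signal, which gives $\nn$. In the resonant version they
couple directions that are locked within $2\eta\mu$ of $\mu$. Much smaller
errors then contradict Lemma~\ref{lem:lock}(a), which gives $\ngap$. The full
proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Other constraints]\label{rem:worst}
Whiten the features and put $\sigma^2=\sum_i\nm{r_i}^2$. For $n\ge d$, the
argument of Step~1 in Appendix~\ref{app:upperproof} gives $O(n)$ points with
$\nm{A_c-I}\le\frac12\sqrt{d/n}$ and $\nm{R_c}_F\le\sigma\sqrt{d/n}$. Without a
constraint, the excess loss is $\nm{R_cA_c^{-1}}_F^2\le4\sigma^2d/n$. Together
with the simplex instances of \citet{ZhangVector}, this gives the first row of
Table~\ref{tab:square}, which we do not claim as new.

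The same estimates show that $F_c(W)-L_D(W)$ is constant up to an error of
$2\sqrt{d/n}\,L_D(W)$. So $O(d/\eps^2)$ points suffice under \emph{any}
constraint on $W$. Also, $md+\binom{d+1}2$ points reproduce $A_\ones$ and
$M_\ones$ exactly, by conic Carath\'eodory. For $d=m$, Theorem~\ref{thm:main}
shows that rank $\lfloor d/2\rfloor$ attains the minimum of these two general
bounds up to constants. For $d\le m$, Theorem~\ref{thm:threshold} shows that
every rank $k<d$ comes within one point of the second.
\end{remark}

\section{Discussion and open problems}

The two terms in the budget have different causes. The term $\nn$ keeps
sampling noise from being learned as signal. A narrow bottleneck helps here,
since it passes only $k$ directions of noise. The term $\ngap$ keeps nearly
equal signal directions in the right order, a task that the unconstrained
learner does not have. Our results concern global minimizers on a fixed
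dataset, and the selector sees all labels. The constants in
Theorem~\ref{thm:main} are large and have not been optimized.

\paragraph{Open problems.}
(1)~\emph{Nearly full rank.} Determine $\ns_\eps$ when $p-k=o(p)$. The upper
bound still holds, but our instances need $\Omega(p)$ discarded directions.
(2)~\emph{Ties.} Determine the exact threshold when the full-data minimizer
need not be unique.
(3)~\emph{Weight decay.} A penalty on the two layers gives a convex
nuclear-norm problem once the bottleneck is wide enough. How does the term
$\ngap$ change along this transition?

\subsection{Conclusion}
Learning a rank-$k$ representation changes the exact threshold from $md+d$ to
$md+\max\{d,\binom{p+1}2-1\}$. For $k\le p/2$ the budget for ratio $1+\eps$ has
order $\nn+\ngap$. Neither quantity is governed by the number of parameters of
the model.

\subsection*{Proofs and cited tools}
Besides the two facts quoted in Section~\ref{sec:prelim}, the appendices use
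the Eckart--Young theorem, conic Carath\'eodory, and the standard estimates
stated in Appendix~\ref{app:spread}. No proof relies on computation.

\begin{thebibliography}{99}\small
\bibitem[Baldi and Hornik(1989)]{BaldiHornik} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 1989.
\bibitem[Batson et~al.(2012)]{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Boutsidis et~al.(2013)]{BDM} C.~Boutsidis, P.~Drineas and M.~Magdon-Ismail. Near-optimal coresets for least-squares regression. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem[Chen and Price(2019)]{ChenPrice} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
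\bibitem[Clarkson and Woodruff(2013)]{CW} K.~Clarkson and D.~Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem[Cohen et~al.(2015)]{CEMMP} M.~Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{STOC}, 2015.
\bibitem[Cohen et~al.(2016)]{CNW} M.~Cohen, J.~Nelson and D.~Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem[Cohen et~al.(2017)]{CMM} M.~Cohen, C.~Musco and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. \emph{SODA}, 2017.
\bibitem[Du et~al.(2021)]{Du} S.~Du, W.~Hu, S.~Kakade, J.~Lee and Q.~Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\bibitem[Hanneke et~al.(2025a)]{HMSYlong} S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Data selection for ERMs. \emph{COLT}, 2025.
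\bibitem[Hanneke et~al.(2025b)]{HMSYnote} S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Open problem: data selection for regression tasks. \emph{COLT}, 2025.
\bibitem[Izenman(1975)]{Izenman} A.~Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 1975.
\bibitem[Jambulapati et~al.(2024)]{JRT} A.~Jambulapati, V.~Reis and K.~Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. \emph{SODA}, 2024.
\bibitem[Lau et~al.(2024)]{LWZ} L.~C. Lau, R.~Wang and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
\bibitem[Liu and Wang(2026)]{LiuWang} Z.~Liu and H.~Wang. Weighted data selection: sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
\bibitem[Maalouf et~al.(2019)]{MJF} A.~Maalouf, I.~Jubran and D.~Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019.
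\bibitem[Pesenti and Vladu(2023)]{PV} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. \emph{SODA}, 2023.
\bibitem[Reis and Rothvoss(2020)]{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{SODA}, 2020.
\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Woodruff and Yasuda(2024)]{WY} D.~Woodruff and T.~Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432, 2024.
\bibitem[Zhang(2026a)]{ZhangScalar} G.~Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
\bibitem[Zhang(2026b)]{ZhangVector} G.~Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

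\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The rows of $M_c$ and $R_c$ lie in $\ran A_c$. With $Z=M_c(A_c^+)^{1/2}$, the
objective $F_c(W)$ equals $\nm{WA_c^{1/2}-Z}_F^2$ plus a constant, and
$ZZ^\top=G_c$. By Eckart--Young, the matrices of rank at most $k$ closest to
$Z$ are the matrices $\Ph Z$ with $\Ph$ leading. Each is attained, by
$W=\Ph M_cA_c^+$. This proves~(a). Part~(b) is the maximum of the concave
quadratic $2z^\top M_c\beta-\beta^\top A_c\beta$. For~(c), substitute
$M_c=BA_c+R_c$. For~(d), $R_\ones=0$ gives
$L_D(W)=\sum_i\nm{r_i}^2+\sum_i\nm{(W-B)x_i}^2$. Split $(W-B)x_i$ along $\Ph$
and $I-\Ph$, and note that $PB$ is a minimizer by~(a).
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Upper bound in Theorem~\ref{thm:threshold}}

Fix a dataset with a unique minimizer. Its features span $\R^d$, since
otherwise the minimizer could be changed off their span while keeping rank at
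most $k$. If $\rank B\le k$, apply fixed-basis compression to the
$r_ix_i^\top$ and a feature basis. This gives at most $md+d$ points with
$R_c=0$ and $A_c\succ0$, so $B$ is the unique minimizer of $F_c$.

Now let $s=\rank B>k$. Uniqueness gives
$\lambda_k(\Sigma)>\lambda_{k+1}(\Sigma)>0$. Let $\mathcal S$ be the space of
symmetric matrices with range in $\ran B$. Put
$\phi_i=(r_ix_i^\top,f_if_i^\top)$ and
$\phi(c)=\sum_ic_i\phi_i=(R_c,BA_cB^\top)$. Define a linear map on
$\R^{m\times d}\oplus\mathcal S$ by
\[
 \Lambda(R,X)=\bigl(PR,\ Q(X+RB^\top)P\bigr).
\]
Its rank is at most $e:=kd+k(m-k)$, and it vanishes on $(0,\Sigma)$ and
$(0,Q\Sigma)$.

\emph{The core.} Let $t$ be maximal such that $(0,\Sigma-tQ\Sigma)$ lies in the
cone generated by the $\phi_i$. Then $0\le t\le1$, since the second component
must be positive semidefinite. Write this point as $\phi(c^0)$, where
$c^0\ge0$ and the $\phi_i$ on its support $I_0$ are linearly independent. Their
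span $V_0$ does not contain $(0,Q\Sigma)$, because otherwise $t$ could be
increased.

Let $U$ be the span of the features in $I_0$ and let $r=\dim U$. Let $V$
consist of all $(R,X)$ with $X\in\mathcal S$ and the rows of $R$ in $U$. Since
$PBA_{c^0}B^\top P=P\Sigma$ has rank $k$, the map $PB$ sends $U$ onto $\ran P$.
Choosing $PR$ and $QR$ independently therefore shows that
$\dim\Lambda V=kr+k(m-k)$. We have $V_0\subseteq V$, and $(0,Q\Sigma)$ lies in
$V\cap\ker\Lambda$ but not in $V_0$. Hence
\begin{equation}\label{eq:core}
 |I_0|-\dim\Lambda V_0=\dim(V_0\cap\ker\Lambda)
 \le mr+\binom{s+1}2-kr-k(m-k)-1 .
\end{equation}

\emph{The completion.} Choose a set $I_1$ of $d-r$ points whose features
complete $U$ to $\R^d$. The vectors $\Lambda\phi_i$ sum to zero. Apply
fixed-basis compression to them modulo $\Lambda V_0$, with prescribed set
$I_1$, and then add a signed combination of the points of $I_0$. This gives
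$c^1$ with $\Lambda\phi(c^1)=0$ that is positive on $I_1$ and nonnegative
outside $I_0$. It has at most $d-r+e-\dim\Lambda V_0$ nonzero entries outside
$I_0$. For small $\delta>0$, the vector $c=c^0+\delta c^1$ is a selection. By
\eqref{eq:core} and $k+1\le m$, its size is at most
\[
 mr+(k+1)(d-r)+\binom{s+1}2-1\le md+\binom{p+1}2-1 .
\]

As $\delta\to0$, the least eigenvalue of $A_c$ is at least a fixed multiple of
$\delta$, and $R_c=\delta R_{c^1}$. Lemma~\ref{lem:basic}(c) gives
$G_c\to\Sigma-tQ\Sigma$. Moreover, $\Lambda\phi(c)=0$ gives $PR_c=0$ and
$QG_cP=0$ exactly. The limit has a strict gap between $\ran P$ and $\ran Q$, so
$P$ is the only leading projector of $G_c$ for small $\delta$. The only
minimizer of $F_c$ is then $P(B+R_cA_c^{-1})=PB$. \qed

\subsection{Proof of Lemma~\ref{lem:balanced}}

We first show that if the $f_if_i^\top$ span $\mathcal S$, then
\begin{equation}\label{eq:span}
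 \operatorname{span}\{vf_i^\top: i\in[N],\ v\perp Yf_i\}
 =\{X\in\R^{m\times m}:X=X\Pi,\ \ip XY=0\}.
\end{equation}
The left side is contained in the right side. Suppose $X=X\Pi$ is orthogonal to
the left side. Then each $Xf_i$ is a multiple of $Yf_i$. So $X=\Pi X$, and each
nonzero $f_i$ is an eigenvector of $Y^+X$. If two eigenvalues occurred, the
$f_i$ would lie in the union of two complementary proper subspaces of
$\ran\Pi$, and the $f_if_i^\top$ would not span $\mathcal S$. Thus $X$ is a
multiple of $Y$, which proves \eqref{eq:span}.

Choose $\binom{p+1}2$ vectors such that the $f_if_i^\top$ form a basis of
$\mathcal S$. After a linear change of coordinates in $\ran\Pi$, their sum is
$\Pi$. Since $\tr Y=0$, \eqref{eq:span} gives $\Pi/2=\sum_iv_if_i^\top$ with
$v_i\perp Yf_i$. Then $x_i=B^\top f_i$ and $r_i=v_i-f_i/2$ form a balanced
system.

Now take a balanced system with the largest number of points, and let $V$ be
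the span of its $\phi_i$. Suppose we replace $(x_i,r_i)$ by the two points
$2^{-1/2}(x_i\pm\xi,r_i\pm v)$, where either $\xi=0$ and $v\perp Yf_i$, or
$v=0$ and $\xi\in\ker B$. This replaces $\phi_i$ by
$\frac12\phi_i\pm\frac12(vx_i^\top+r_i\xi^\top,0)$ and preserves (i), (ii) and
(iv). By maximality it violates~(iii). Hence $V$ contains every
$(vx_i^\top,0)$ with $v\perp Yf_i$, and every $(r_i\xi^\top,0)$ with
$\xi\in\ker B$.

The first inclusion shows that the span of the residuals contains
$(Yf_i)^\perp$ whenever $f_i\ne0$. As $p\ge2$, this span is $\R^m$. The second
inclusion now gives $(v\xi^\top,0)\in V$ for all $v\in\R^m$ and $\xi\in\ker B$.
Since $x_i-B^\top f_i\in\ker B$, \eqref{eq:span} shows that $V$ contains every
$(X,0)$ with $\ip X{YB}=0$. With~(iv), we get
$\dim V\ge md-1+\binom{p+1}2$. The features span $\R^d$, because matrices with
rows in a proper subspace form a space of codimension at least $m\ge2$. \qed

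\subsection{Lower bound in Theorem~\ref{thm:threshold}}

First take the $(m+1)d$ points $(e_j,\zeta_i)$, with simplex vertices in
$\R^m$. The unique minimizer is $0$. If $0$ is also the unique minimizer of
$F_c$, then $A_c\succ0$ and $M_c=0$. So every axis has positive weight and zero
label mean, and all $md+d$ points are used.

Next take the system of Lemma~\ref{lem:balanced}, and let $D_\eta$ have the
labels $(I+\eta P)(f_i+r_i)$. For $\eta>0$, its fitted covariance is
$\Pi+(2\eta+\eta^2)P$ and its unique minimizer is $(1+\eta)PB$. Suppose that,
for arbitrarily small $\eta>0$, this matrix minimizes some selected objective
that omits a point. Normalize the weights and pass to a convergent subsequence.
We obtain a probability vector $c$ with a zero entry such that $PB$ minimizes
$F_c$ on $D_0$.

By Lemma~\ref{lem:basic}(a), $PBA_c=\Ph M_c$ for a leading projector $\Ph$. If
$\Ph M_c$ has rank $k$, then $\Ph=P$. Otherwise $M_c=\Ph M_c=PBA_c$ has range
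in $\ran P$. In both cases $P$ is a leading projector of $G_c$ and
$PM_c=PBA_c$. The last identity says that $PR_c=0$.

Put $t=\lambda_k(G_c)$. The matrix $G_c-tI$ commutes with $P$. It is positive
semidefinite on $\ran P$ and negative semidefinite on $\ran Q$. Therefore
$\ip Y{G_c}=\ip Y{G_c-tI}\ge0$, with equality only if $G_c\Pi=t\Pi$. On the
other hand, condition~(i) and Lemma~\ref{lem:basic}(c) give
\[
 \ip Y{G_c}=\ip Y{R_cA_c^+R_c^\top}
 =-\frac{\nm{(\Pi-P)R_c(A_c^+)^{1/2}}_F^2}{p-k}\le0 .
\]
Thus $\Pi R_c=0$ and $t\Pi=G_c\Pi=BA_cB^\top+R_cB^\top$. Multiplying on the
left by $\Pi$ gives $BA_cB^\top=t\Pi$, and then $R_cB^\top=0$. If $p=m$, then
$\Pi=I$. If $p=d$, then $B^\top$ is onto. In either case $R_c=0$. So
$\sum_ic_i\phi_i=t\sum_i\phi_i$, and (iii) forces $c=t\ones$. This is
impossible for a probability vector with a zero entry. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

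\subsection{Proof of Lemma~\ref{lem:sparse}}

Rescale each family so that $\theta=1$ and $\tau\le n$. Add at most four
equations preserving the sums $\sum_ic_i\nm{v_i}^2$. Start from $c=\ones$ and
repeat the following phase while the support size $s$ exceeds $C_0n$, where
$C_0$ is a large universal constant.

Put $w_i=\sqrt{c_i}\,v_i$ on the support. Assume inductively that
$\sum_iw_iw_i^\top\preceq2I$ for each family. We will find $z\in[-1,1]^s$, with
at least $s/2$ entries equal to $\pm1$, such that $(c_iz_i)$ satisfies the
equations and, for each family,
\begin{equation}\label{eq:phase}
 \nm{X(z)}\le240\sqrt{\tau/s},\qquad\text{where }X(z)=\sum_iz_iw_iw_i^\top .
\end{equation}
Negating $z$ if necessary, at least $s/4$ entries equal $-1$. The update
$c_i\leftarrow c_i(1+z_i)$ then shrinks the support to at most $\frac34s$. The
errors \eqref{eq:phase} are dominated by a geometric series. For large $C_0$
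their sum is at most $\frac12\sqrt{\tau/n}\le\frac12$. This maintains the
inductive assumption and proves the lemma.

\emph{The barrier.} For each family put $u_0=144\sqrt{\tau/s}$ and
\[
 \Phi(X)=\min_{u\ge u_0,\ u>\nm X}
 \bigl[-\log\det(I-X^2/u^2)+2\tau\log(u/u_0)\bigr].
\]
Then $\Phi(0)=0$. At the minimizing $u$ the right derivative is nonnegative,
which says that $\tr X^2(u^2I-X^2)^{-1}\le\tau$. Put $Z_\pm=(uI\mp X)^{-1}$.
Since $Z_++Z_-=\frac2u\bigl(I+X^2(u^2I-X^2)^{-1}\bigr)$, we have
\begin{equation}\label{eq:diag}
 \sum_iw_i^\top(Z_++Z_-)w_i\le\frac2u(\tau+2\tau)\le\frac{\sqrt{\tau s}}{24}.
\end{equation}
Define the quadratic form
$\mathcal Q(h)=\sum_\pm\nm{Z_\pm^{1/2}X(h)Z_\pm^{1/2}}_F^2$. Keep $u$ fixed and
use $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. This gives
\begin{equation}\label{eq:step}
 \Phi(X+X(h))\le\Phi(X)+\ip{Z_+-Z_-}{X(h)}+\mathcal Q(h)
 \qquad\text{if }\mathcal Q(h)\le\tfrac14 .
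\end{equation}

\emph{The walk.} Start at $z=0$. Suppose more than $s/2$ coordinates are free,
meaning $|z_i|<1$. Let $\bar{\mathcal Q}$ be the sum of the forms
$\mathcal Q/\tau$ over the families, evaluated at $X=X(z)$. We have
$\mathcal Q(e_i)^{1/2}\le w_i^\top(Z_++Z_-)w_i$, so \eqref{eq:diag} gives
$\sum_i\bar{\mathcal Q}(e_i)^{1/2}\le\sqrt s/6$. Hence the set $I$ of free
coordinates with $\bar{\mathcal Q}(e_i)\le4/(9s)$ has size at least $s/4$.

Consider the $h\in\R^I$ such that $(c_ih_i)$ satisfies the equations,
$h\perp z$, and the linear term of \eqref{eq:step} vanishes for each family.
These are at most $8n+9\le|I|/2$ conditions. The trace of $\bar{\mathcal Q}$ on
$\R^I$ is at most $4|I|/(9s)$, so some such unit vector has
$\bar{\mathcal Q}(h)\le1/s$. Move to $z+th$ with the largest $t\le1$ that stays
in the cube. Since $\tau/s\le\frac14$, \eqref{eq:step} applies. Each barrier
grows by at most $t^2\tau/s$, while $\nm z^2$ grows by $t^2$.

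Every step has $t=1$ or fixes a new coordinate, so there are at most $2s$
steps. At the end each barrier is at most $\tau$. Its determinant term is
nonnegative, so $\nm{X(z)}<u\le\sqrt e\,u_0$. This proves \eqref{eq:phase}.

Each step uses only linear algebra. In particular, if $\lambda$ is the vector of
eigenvalues of $X$, the minimizing $u^2$ is the larger of $u_0^2$ and the top
eigenvalue of $\operatorname{Diag}(\lambda_j^2)+\lambda\lambda^\top/\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upperproof}

If all features vanish, one point suffices. If $\Ls=0$, a feature basis
suffices, and $d\le\nn$. Otherwise restrict to the feature span, whiten so that
$A_\ones=I$, and scale so that $\Ls=1$. The dimension is now at most $d$.
Let $n=\lceil\nn+\ngap\rceil\ge d$. For $\eps\le\frac1{60}$ we find $O(n)$
points with excess loss at most $60\eps$. Replacing $\eps$ by $\eps/60$ then
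proves the theorem.

We apply Lemma~\ref{lem:sparse} once, to the families and equations listed in
Steps~1 and~3. There are at most four families and $7n$ equations. Write
$A=A_c$, $R=R_c$ and $\Sigma_r=\sum_ir_ir_i^\top$. Let $\nm R_{(k)}^2$ be the
sum of the $k$ largest squared singular values of $R$.

\paragraph{Step 1: the noise.} The family $(x_i)$ has type $(1,d)$ and gives
$\nm{A-I}\le\frac12\sqrt{d/n}\le\frac12$. We also arrange that
\begin{equation}\label{eq:R}
 \nm R_{(k)}^2\le2\eps ,
\end{equation}
using the first of the following cases that applies.

If $n\ge dm$, impose $R=0$.

If $n\ge d/\eps$, let $h_i$ be the vectorization of $r_ix_i^\top$. Then
$\sum_i\nm{h_i}\le\sqrt d$ by Cauchy--Schwarz. The family
$(\nm{h_i}^{1/2},\nm{h_i}^{-1/2}h_i)$, read as $0$ when $h_i=0$, has type
$(2\sqrt d,2\sqrt d)$. The off-diagonal block of its error gives
$\nm R_F^2\le d/n\le\eps$.

If $n\ge d\sqrt T+T$, put $\theta=d/n+1/d$. Let $E$ project onto the
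eigenvectors of $\Sigma_r$ with eigenvalue above $\theta$. Then
$\rank E\le n/d$, so we can impose $ER=0$ with at most $n$ equations. Since
$R_\ones=0$, the family $(\sqrt\theta\,x_i,(I-E)r_i)$ has type
$(2\theta,2d\theta)$. The off-diagonal block of its error gives
$\nm R^2\le\theta d/n=d^2/n^2+1/n\le2/T$, which implies \eqref{eq:R}.

\paragraph{Step 2: reduction to a linear error.} Every minimizer of $F_c$ has
the form $W=\Ph(B+RA^{-1})$ with $\Ph$ leading. Put
\[
 H=\Ph-P,\qquad \mathcal E=-\ip\Sigma H,\qquad
 \Delta=\sum_i(c_i-1)(y_iy_i^\top-r_ir_i^\top).
\]
Then $\rank H\le2k$ and $\nm H\le1$. By Lemma~\ref{lem:basic}(d) and
\eqref{eq:R},
\[
 L_D(W)-1=\mathcal E+\nm{\Ph RA^{-1}}_F^2\le\mathcal E+8\eps .
\]
Also $G_c=\Sigma+\Delta+RA^{-1}R^\top$ and $\ip{G_c}H\ge0$, so
$\mathcal E\le\ip\Delta H+4\eps$. It remains to arrange that
\begin{equation}\label{eq:goal}
 \ip\Delta H\le22\eps+\mathcal E/2 ,
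\end{equation}
since this gives $\mathcal E\le52\eps$.

\paragraph{Step 3: the gap.} \emph{Suppose first that $n\ge k/\eps^2$.} Put
$\Sigma_y=\sum_iy_iy_i^\top=\Sigma+\Sigma_r$ and $\Omega=\Sigma_y+I/k$. Since
$\tr Q\Sigma_y\le1$, the eigenvalues of $\Sigma_y$ after the first $k$ sum to
at most $1$. Hence $\tr\Omega^{-1}\Sigma_y\le2k$. The families
$(\Omega^{-1/2}y_i)$ and $(\Omega^{-1/2}r_i)$ therefore have type $(1,2k)$.
They give $\nm{\Omega^{-1/2}\Delta\Omega^{-1/2}}\le\sqrt2\,\eps$.

From $H=Q-(I-\Ph)$ we get $\nm{HB}_F^2\le4\tr Q\Sigma+2\mathcal E$, and so
$\nm{H\Omega^{1/2}}_F^2\le2\mathcal E+6$. If $E_H$ projects onto $\ran H$, then
$\nm{\Omega^{1/2}QE_H}_F^2\le\tr Q\Sigma_y+2\le3$. Squaring the projector $Q-H$
gives $H=QH+HQ-H^2$. Therefore
\[
 \nm{\Omega^{1/2}H\Omega^{1/2}}_*
 \le2\nm{\Omega^{1/2}QE_H}_F\nm{H\Omega^{1/2}}_F+\nm{H\Omega^{1/2}}_F^2
 \le15+4\mathcal E .
\]
So $\ip\Delta H\le\sqrt2\,\eps(15+4\mathcal E)$, which implies \eqref{eq:goal}.

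\emph{Now suppose that $n<k/\eps^2$.} Let $\Pi$ project onto $\ran B$, which
has dimension at most $p$. Put $g_i=f_i+2\Pi r_i$ and
$\Delta'=\sum_i(c_i-1)g_if_i^\top$. Then
\begin{equation}\label{eq:split}
 \ip\Delta H=\ip{\Delta'}H+2\ip R{(I-\Pi)HB}.
\end{equation}
Work in a common eigenbasis of $\Sigma$ and $P$. There $(H^2)_{jj}=|H_{jj}|$.
As $\tr H=0$,
\[
 \mathcal E=\sum_{i,j}|\lambda_j-\lambda_k|\,H_{ij}^2
 \ge\sum_{\lambda_i=0<\lambda_j}(\lambda_k+|\lambda_j-\lambda_k|)H_{ij}^2
 \ge\nm{(I-\Pi)HB}_F^2 .
\]
The matrix $(I-\Pi)HB=(I-\Pi)\Ph B$ has rank at most $k$. So the last term of
\eqref{eq:split} is at most
$2\nm R_{(k)}\sqrt{\mathcal E}\le4\eps+\mathcal E/2$.

If $n\ge p^2$, impose $\Delta'=0$, and \eqref{eq:goal} follows. Otherwise
$T\sqrt p\le n<k/\eps^2$. This gives $\sqrt p<1/\eps$ and hence $kp\le n$. The
vectors $z_i=(f_i,g_i)$ lie in a space of dimension at most $2p$, and
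\[
 \sum_i\nm{z_i-(Pf_i,Pf_i)}^2=2\tr Q\Sigma+4\tr\Pi\Sigma_r\le4 .
\]
So the eigenvalues of $\sum_iz_iz_i^\top$ after the first $k$ sum to at most
$4$. Put $\ell=\lceil n/p\rceil$. Let $E'$ project onto the top $k+\ell$
eigenvectors, or onto all of them if there are fewer. Impose
$\sum_i(c_i-1)E'z_iz_i^\top=0$, which takes at most $2p(k+\ell)\le6n$
equations. Then $\sum_i(c_i-1)z_iz_i^\top$ equals the error of the family
$((I-E')z_i)$, which has type $(4/\ell,4)$. Since $\Delta'$ is a block of this
matrix,
\[
 \nm{\Delta'}\le\frac2{\sqrt{\ell n}}\le\frac{2\sqrt p}n\le\frac2T .
\]
Hence $\ip{\Delta'}H\le4\eps$, and \eqref{eq:goal} follows again. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lock}}

\emph{The full data.} Before the tilt, the least-squares fit in gadget $j$ is
$\sqrt8\,u_j\pm2v_j$ at the frame points and $2v_j$ on the groups. Indeed, the
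residuals are $\pm v_j$ at the frame points and have mean $-v_j$ on each group,
so the normal equations hold. The fitted covariance of the gadget is
$8(u_ju_j^\top+v_jv_j^\top)$. After the tilt,
\[
 \Sigma=8E+8\eta P_1+8\kappa P_0 ,
\]
where $E$ projects onto the gadget and padding outputs. Thus $P=P_0+P_1$. The
predictor that fits only the padding shows that, if
$\sum_l\nm{U_l}^2\le10g$, then
\begin{equation}\label{eq:Lstar}
 \Ls\le19(J_1+J_2)+10\rho^2J_1 .
\end{equation}

\emph{The learned subspace.} The canonical minimizer is $W=\Ph M_cA_c^+$ for a
leading projector $\Ph$. Remove from $\Ph$ the directions with eigenvalue zero.
This does not change $W$. By Lemma~\ref{lem:basic}(d) and $\tr\Ph\le k$,
\[
 8\eta\tr P_1(I-\Ph)+8\kappa\tr P_0(I-\Ph)\le\eta\kappa/32 .
\]
It follows that $\Ph\ne0$ and
\begin{equation}\label{eq:close}
 \nm{\Ph-P}_F^2\le2\tr P(I-\Ph)\le\frac\kappa{128},\qquad
 \tr(I-P_0)\Ph<\kappa+1 .
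\end{equation}
Let $\mu>0$ be the least eigenvalue of $G_c$ on $\ran\Ph$. The space $\ker P_0$
is invariant under $G_c$, and every eigenvector with eigenvalue above $\mu$
lies in $\ran\Ph$. By \eqref{eq:close}, $G_c$ has at most $\kappa$ such
eigenvalues on $\ker P_0$. Since $G=S^{-1}G_cS^{-1}$, and $S^{-1}$ is a
contraction preserving $\ker P_0$, part~(a) follows.

\emph{One gadget.} Different gadgets have disjoint features. So $G$ is the sum
of the fitted covariances of the gadgets and of the padding, all of which are
positive semidefinite. Before the tilt, output $u_j$ is an exact linear
function of the features, and it is nonzero only at the frame points of $j$.
Hence, for the untilted labels,
\begin{equation}\label{eq:row}
 Gu_j=\sum_ic_i\ip{y_i}{u_j}y_i=8t_ju_j+\gamma_jv_j
\end{equation}
for some $\gamma_j\in\R$. The fitted covariance of gadget $j$ alone, compressed
to $u_j,v_j$, has the form
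\[
 N_j=\begin{pmatrix}8t_j&\gamma_j\\ \gamma_j&\chi_j\end{pmatrix}.
\]
Apply Lemma~\ref{lem:basic}(b) to this gadget with $z=v_j$ and
$\beta=\sum_l(2+\delta_l)e_l$. If $\bar\delta$ is the average of the
$\delta_l$, we get
\begin{equation}\label{eq:check}
 \chi_j\ge t_j(8+2\bar\delta-\bar\delta^2)-\sum_ls_l\,\delta_l(2+\delta_l).
\end{equation}
In particular $\chi_j\ge8t_j$.

\emph{Typical gadgets.} Fix a class, of size $J$. The sum of its fitted
covariances, compressed to its own outputs, is block diagonal with blocks
$N_j$. By~(a), at most $\kappa\le J/4$ of these blocks have $\nm{N_j}>\mu$. By
\eqref{eq:close} and $\pi_j^2=\kappa/(2J)$, at most $J/4$ gadgets in the class
have $\nm{(\Ph-P)u_j}>\pi_j/4$ or $\nm{(\Ph-P)v_j}>\pi_j/4$. Since
$\nm{Pu_j}=\pi_j$ and $Pv_j=0$, at least $J/2$ gadgets satisfy
\[
 8t_j+|\gamma_j|\le\mu,\qquad \chi_j\le\mu,\qquad
 \nm{\Ph u_j}\ge\tfrac34\pi_j,\qquad \nm{\Ph v_j}\le\tfrac14\pi_j .
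\]
We show that each of these is locked.

For every $z$ we have $\mu\nm{\Ph z}\le\nm{\Ph G_cz}$. Take $z=S^{-1}u_j$. By
\eqref{eq:row}, $G_cz=8t_jSu_j+\gamma_jv_j$. Also
$\nm{S^{\pm1}u_j-u_j}\le\eta\pi_j/2$. Therefore
\[
 \mu\Bigl(\nm{\Ph u_j}-\frac{\eta\pi_j}2\Bigr)
 \le8t_j\Bigl(\nm{\Ph u_j}+\frac{\eta\pi_j}2\Bigr)+(\mu-8t_j)\frac{\pi_j}4 .
\]
Rearranging gives $(\mu-8t_j)\pi_j/2\le\eta\mu\pi_j$, that is,
$8t_j\ge(1-2\eta)\mu$. As $\eta\le\frac1{25}$, this implies $\mu<8.7\,t_j$.

Suppose that $b'\ge b_j/2$ groups have $s_l<t_j/(16b_j)$. In \eqref{eq:check},
put $\delta_l=b_j/b'\le2$ on these groups and $\delta_l=0$ on the others. Then
$\bar\delta=1$ and $\chi_j\ge9t_j-t_j/4>\mu$, a contradiction. This proves~(b).
\qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

We use three standard facts \citep{BLM,Vershynin}. A $1$-Lipschitz function of
a standard Gaussian vector has variance at most $1$, and falls $t$ below its
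mean with probability at most $e^{-t^2/2}$. A standard Gaussian $a\times a'$
matrix has expected norm at most $\sqrt a+\sqrt{a'}$, and hence expected
squared norm at most $5\max\{a,a'\}$. The unit sphere of $\R^q$ has a
$\delta$-net of size at most $(1+2/\delta)^q$.

Give the $U_l$ independent $N(0,1/w)$ entries. By Markov's inequality,
$\sum_l\nm{U_l}^2\le10g$ with probability at least $\frac12$. Let
$\psi(\Gamma)$ be the Frobenius distance from $\Gamma$ to the matrices of rank
at most $\kappa$. It is $1$-Lipschitz. For fixed rows, columns and $\xi_l$, the
entries of $\Gamma$ are independent $N(0,1/w)$, so
\[
 (\E\psi)^2\ge\E\nm\Gamma_F^2-\kappa\,\E\nm\Gamma^2-\frac1w
 \ge\frac g{16}-\frac{6g}K\ge\frac g{25}.
\]
Thus $\psi\le\sqrt g/10$ with probability at most $e^{-gw/200}$.

Restrict each $\xi_l$ to a $\frac1{80}$-net. There are at most
$2^{g+w}161^{qg}\le e^{7gw/K}$ choices of rows, columns and net points. As
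$gw\ge K^2$, all of them have $\psi>\sqrt g/10$ with probability above
$\frac12$. Fix matrices $U_l$ for which both events hold. Moving arbitrary
$\xi_l$ to the net changes $\Gamma$ by at most $\sqrt{10g}/80\le\sqrt g/20$ in
Frobenius norm. So $\psi(\Gamma)\ge\sqrt g/20$ always. Finally,
$\psi(\Gamma)^2\le\min\{g,w\}\,\sigma_{\kappa+1}(\Gamma)^2$. \qed

\subsection{Sparse selections create competing eigenvalues}

\begin{lemma}\label{lem:compete}
Use the matrices of Lemma~\ref{lem:spread} in Definition~\ref{def:lock}.
Suppose that a selection of size at most $gq/16$ satisfies the hypothesis of
Lemma~\ref{lem:lock}. Then
\[
 \rho^2J_1\lesssim q\min\{g,w\}\ \text{ in the fresh version},\qquad
 g\lesssim\eta^2wq\ \text{ in the resonant version}.
\]
\end{lemma}

\begin{proof}
At least $g/4$ source groups lie in locked gadgets and have
$s_l\ge t_j/(16b)\ge\mu/(140b)$. At most $g/8$ groups contain more than $q/2$
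selected points. Discarding those leaves a set $I$ of at least $g/8$ groups.
For $l\in I$, let $\bar\zeta_l$ be the weighted mean of the selected simplex
vertices. Then $\nm{\bar\zeta_l}^2\ge1/q$ by \eqref{eq:simplex}. Let $\Gamma$
have the columns $U_l\bar\zeta_l/\nm{\bar\zeta_l}$, $l\in I$.

\emph{Fresh version.} For $z$ in the noise space, put
$\delta_l=\rho\ip z{U_l\bar\zeta_l}$. Apply Lemma~\ref{lem:basic}(b) with
$\beta=\frac1{17}\sum_{l\in I}\delta_le_l$. Group $l$ contributes
$\frac{33}{289}s_l\delta_l^2$. By Cauchy--Schwarz and $t_j/b\le16s_l$, the
frame points contribute at least $-\frac{16}{289}\sum_{l\in I}s_l\delta_l^2$ in
total. Hence
\[
 z^\top Gz\ge\frac1{17}\sum_{l\in I}s_l\delta_l^2
 \gtrsim\frac{\mu\rho^2}{bq}\nm{\Gamma^\top z}^2 .
\]
Lemmas~\ref{lem:lock}(a) and~\ref{lem:spread} give
$\rho^2\max\{1,g/w\}\lesssim bq$. This is the claim, since $g=bJ_1$.

\emph{Resonant version.} Identify each group with its gadget, and let $I'$ be
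the set of locked targets. For $z=\sum_{j\in I\cup I'}z_jv_j$, apply
Lemma~\ref{lem:basic}(b) with $\beta=2\sum_jz_je_j$. The frame points of $j$
contribute $8t_jz_j^2$. The group of $j\in I$ contributes
$4s_jz_j\ip z{U_j\bar\zeta_j}$, and all other groups contribute $0$. Let $\Xi$
have the columns $s_jU_j\bar\zeta_j$, $j\in I$, restricted to the rows $I'$.
Then
\[
 z^\top Gz\ge(1-2\eta)\mu\nm z^2+4z_{I'}^\top\Xi z_I .
\]
The $(\kappa+1)$st eigenvalue of the form $4z_{I'}^\top\Xi z_I$ is
$2\sigma_{\kappa+1}(\Xi)$. So Lemma~\ref{lem:lock}(a) gives
$\sigma_{\kappa+1}(\Xi)\le\eta\mu$. But $\Xi$ arises from $\Gamma$ by keeping
at least $w/2$ rows and scaling each column by at least $\mu/(140\sqrt q)$.
Lemma~\ref{lem:spread} gives $\sigma_{\kappa+1}(\Xi)^2\gtrsim\mu^2g/(wq)$.
\end{proof}

\subsection{Assembly: proof of Theorem~\ref{thm:main}}

The upper bound is Theorem~\ref{thm:upper}. Suppose that every dataset has a
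selection of size at most $n$ with a canonical minimizer of loss at most
$(1+\eps)\Ls$.

The points $(e_j,e_1)$, $j\in[d]$, have $\Ls=0$ and force $n\ge d$. The points
$(e_1,\zeta_i)$, with simplex vertices in $\R^m$, force $1/n-1/m\le\eps$ by
\eqref{eq:simplex}. So $n\gtrsim\min\{m,1/\eps\}$. These two bounds prove the
theorem when $p<16K$.

Assume $p\ge16K$ and put $\kappa=\min\{k,\lfloor p/(16K)\rfloor\}$. Then
$\kappa\asymp k$. The padding uses at most half of the feature coordinates and
half of the output coordinates. Unused coordinates are set to zero. Let
$\alpha>0$ be a small universal constant. The implied constants in the two
displayed contradictions below do not depend on $\alpha$.

\paragraph{The term $\nn$.} Put $q=\lfloor\alpha\nn/d\rfloor$. If $q=0$, the
bound $n\ge d$ suffices. Otherwise $\eps\le\alpha$. Use the fresh version with
\[
 J_1=J_2=K\kappa,\quad b=\Bigl\lfloor\frac d{4J_1}\Bigr\rfloor,\quad
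 w=K\max\{\kappa,q\},\quad \eta=\frac1{25},\quad \rho^2=\frac1{40000K\eps}.
\]
Then $d/8\le g\le d/4$. For small $\alpha$ we have $w\le m/4$ and $\rho\ge1$.
The gadgets and noise use $g+3K\kappa\le d/2$ features and $4K\kappa+w\le m/2$
outputs, and Lemma~\ref{lem:spread} applies. By \eqref{eq:Lstar},
$\eps\Ls\le48\eps\rho^2K\kappa\le\eta\kappa/32$.

We have $qk\le\alpha T$ and $q\le\alpha(\sqrt T+T/d)$. If $T\ge d^2$, then
$qd\le2\alpha T$. Otherwise $q^2\le4\alpha^2T$. So if $n\le gq/16$,
Lemma~\ref{lem:compete} gives
\[
 T\lesssim q\min\{d,\ k+q\}\lesssim\alpha T ,
\]
which is false for small $\alpha$. Hence $n>gq/16\gtrsim\nn$.

\paragraph{The term $\ngap$.} Put $\eta=192\eps p/\kappa$. If
$\eta>\frac1{25}$, then $T\lesssim p$. In that case $p^2\le dm$,
$k/\eps^2\lesssim d/\eps$ and $T\sqrt p\lesssim d\sqrt T$. So
$\ngap\lesssim\nn$ and we are done. Otherwise put
$q=\lfloor\alpha\ngap/p\rfloor$. Again we may assume $q\ge1$. Use the resonant
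version with
\[
 g=J_1=\kappa\Bigl\lfloor\frac p{8\kappa}\Bigr\rfloor,\qquad
 w=J_2=K\kappa\Bigl\lceil\frac q\kappa\Bigr\rceil .
\]
Then $K\kappa\le p/16\le g\le p/8$, and $w\le p/8$ for small $\alpha$. The
gadgets use at most $p/2$ features and $p/2$ outputs, and
Lemma~\ref{lem:spread} applies. By \eqref{eq:Lstar},
$\eps\Ls\le6\eps p=\eta\kappa/32$.

We have $\eta\asymp p/T$ and $w\lesssim k+q$. So if $n\le gq/16$,
Lemma~\ref{lem:compete} gives
\[
 T^2\lesssim pkq+pq^2\le\alpha k\,\ngap+\alpha^2\ngap^2/p
 \le(\alpha+\alpha^2)T^2 ,
\]
which is false for small $\alpha$. Hence $n>gq/16\gtrsim\ngap$. \qed

\end{document}
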